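# A SHORT PROOF OF A CORRECTED EXPANSION FOR A SUPPORT CURVE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hall, Nussbaum and Stern (1997) estimated the support curve of a bivariate density from the largest observations in a narrow strip, when the density vanishes at the curve like an unknown power, greater than 1, of distance. Their main theorem expands the error into bias and stochastic terms. We show that it is false as stated, and give a short proof of a corrected version, under the same model and with remainders that are no larger. The bias terms change sign, a non-Normal term disappears, and the expansion must be cut off below at the largest observation. We require the variation of the curve across the strip to be small compared with the spread of the observations used. For exponents above 2 this follows from the original hypotheses. For the other exponents, the original statement fails without it wherever the curve has nonzero slope. We also give a short proof of the accompanying minimax lower bound.

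KEYWORDS. Bias, endpoint, estimating equation, minimax bound, order statistic, support curve.

SHORT TITLE. Support curve expansion

AMS SUBJECT CLASSIFICATION. Primary 62G05; Secondary 62G20, 62G32.

## 1. INTRODUCTION

When a density falls quickly to zero at the end of its support, the sample maximum estimates the endpoint poorly, and it pays to use many upper order statistics. Hall (1982) did so by means of a likelihood equation that does not require the rate of decrease to be known. The closely related fitting of a generalized Pareto distribution has been studied by Smith (1987), Drees, Ferreira and de Haan (2004), Zhou (2009) and Dombry, Padoan and Rizzelli (2023). The limit distributions in that work concern a fixed sampling distribution, with bias of no larger order than the stochastic error.

In two dimensions the endpoint becomes a curve. Hall, Nussbaum and Stern (1997), referred to below as HNS, applied Hall's equation to the points in a shrinking vertical strip. The sampling distribution then changes with the sample size, and the slope of the curve blurs its endpoint. The main result of HNS, their Theorem 2.1, expands the error of this estimator. We know of no proof other than theirs. It inverts an expansion of the distribution function, inserts Rényi's representation, and treats three ranges of the exponent separately. For the existence and location of the relevant root it refers to Hall (1982). (Our quotations are from the authors' manuscript, which we have not compared with the journal text.)

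That theorem cannot be proved as it stands. The estimator is never smaller than the largest observation in the strip, whereas the stated expansion can be. There is also an error of sign. We prove a corrected expansion, with remainders no larger than the original ones, provided the curve varies little across the strip in the sense of (2.6) below. This covers the whole of the original range when the exponent exceeds 2. For exponents in $(1,2]$ we show that the original statement is false outside (2.6) if the slope is nonzero. One degenerate case, with zero slope, is left undecided; see Remark 2.5.

Our proof treats all exponents together, apart from the evaluation of one integral. After conditioning on the lowest order statistic used, it needs only the law of large numbers and the central limit theorem for independent variables. An exact variance identity excludes distant roots, and the observations nearest the curve are counted rather than expanded.

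Several ingredients are borrowed. The conditioning is classical; see Hill (1975) and Drees, Ferreira and de Haan (2004). Our form of the estimating equation is essentially that of Grimshaw (1993), and Zhou (2009) located a root of it through a change of sign. Setting aside the most extreme observations is a device used by HNS as well.

Section 2 states the result and compares it with the original. Section 3, which is independent of the rest, shortens the proof of the lower bound of HNS. The main proof is in Section 4.

## 2. PROPERTIES OF THE ESTIMATOR

2.1 MODEL AND METHOD. The setting is that of HNS. Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density $f$. For $x$ in a compact interval $\mathcal I$ having 0 in its interior, assume that

$$f(x,y)=a(x)\{g(x)-y\}_+^{\alpha(x)}+\{b(x)+c(x,y)\}\{g(x)-y\}_+^{\beta(x)},\tag{2.1}$$

where, for some $t\in[0,1]$,

$$\begin{gathered}a>0,\quad |b|>0,\quad \beta>\alpha>1,\quad \sup_{x\in\mathcal I}|c\{x,g(x)-u\}|\to0\ \text{ as }u\downarrow0;\\ a',g',\alpha'\text{ are Hölder with exponent }t;\quad b,\beta\text{ are Hölder continuous.}\end{gathered}\tag{2.2}$$

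Assume also that

$$\text{the density }e\text{ of }X\text{ is continuous and positive at }0.\tag{2.3}$$

Let $Y'_{(1)}\le\dots\le Y'_{(N)}$ be the ordinates of the points with $|X_i|<h$, and put

$$\xi_i(\theta)=\frac{Y'_{(N-i+1)}-Y'_{(N-r+1)}}{\theta-Y'_{(N-i+1)}}.$$

The estimator $\hat g(0)$ is the largest $\theta>Y'_{(N)}$ satisfying

$$\Big[\sum_{i=1}^{r-1}\log\{1+\xi_i(\theta)\}\Big]^{-1}-\Big\{\sum_{i=1}^{r-1}\xi_i(\theta)\Big\}^{-1}=r^{-1},\tag{2.4}$$

and is $Y'_{(N)}$ if there is no such $\theta$. For some $\epsilon_0>0$ and all large $n$, the tuning parameters satisfy

$$n^{-1/2+\epsilon_0}\le h\le n^{-\epsilon_0},\qquad n^{\epsilon_0}\le r\le n^{1-\epsilon_0}h.\tag{2.5}$$

2.2 THEORETICAL RESULTS. Written without an argument, $a,b,\alpha,\beta$ and $\gamma=\beta-\alpha$ denote values at 0. Define

$$A=\frac1{\alpha+1},\qquad s=\Big(\frac r{2aAnh}\Big)^A,\qquad \eta=\frac{|g'(0)|\,h}{s},\qquad M=Y'_{(N)}-g(0).$$

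To first order, $s$ is the depth of the $r$th largest ordinate below $g(0)$. Put

$$\sigma^2=A\alpha^2(\alpha-1),\qquad k_2=\frac{b\,\alpha(\alpha-1)\gamma^2}{a\,\beta(\beta+1)^2}.$$

Let $k_1$ equal $2\alpha^2/\{3(\alpha-2)\}$, $8/3$ or $0$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. Finally, let $w=\eta^2$ if $\alpha>2$ and $w=\eta^\alpha|\log\eta|$ if $\alpha\le2$, with $w=0$ when $\eta=0$.

**Theorem 2.1.** *Assume (2.1)–(2.3), (2.5) and*

$$\eta+h^{1+t}/s\to0,\tag{2.6}$$

*which holds in particular if $nh^{\alpha+2}/r\to0$. Then there is an asymptotically Standard Normal variable $Q$ such that, with $\Lambda=s\,(k_1w+k_2s^\gamma+\sigma r^{-1/2}Q)$,*

$$\hat g(0)-g(0)=\max(M,\Lambda)+O_p(h^{1+t})+o_p\{s\,(w+s^\gamma+r^{-1/2})\}.\tag{2.7}$$

**Remark 2.1:** *The original statement.* Let $m_r$ equal $1$, $\log r$ or $r^{3A-1}$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. Since $N/(nh)\to2e(0)$ in probability, the three expansions of HNS may be written as

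$$\begin{aligned}\hat g(0)-g(0)={}&s\,(-\Gamma m_r\eta^2-k_2s^\gamma+\sigma r^{-1/2}Q)+O_p(h^{1+t})\\&+o_p[s\{m_r(h/s)^2+s^\gamma+r^{-1/2}\}].\end{aligned}\tag{2.8}$$

Here $\Gamma$ is, respectively, $k_1$, $8/9$, or a random variable with a positive, non-Normal limit. They assume $nh^{\alpha+2}/r\to0$ in the first case and $nh^{\alpha+2}\to\infty$ in the third.

The remainder in (2.7) is no larger than that in (2.8). This is clear for $\alpha>2$. For $\alpha\le2$, choose $A'\in(1/(2\alpha),A)$. If $\eta\le r^{-A'}$ then $w=o(r^{-1/2})$. Otherwise $w\le\eta^2r^{A'(2-\alpha)}\log r=O(m_r\eta^2)$, because $A(2-\alpha)=3A-1$.

**Remark 2.2:** *A counterexample to (2.8).* By definition, $\hat g(0)-g(0)\ge M$. Lemma 4.1 shows that $M/h\to|g'(0)|$ in probability if $g'(0)\ne0$ and $nh^{\alpha+2}\to\infty$.

Let $X$ be Uniform on $[-1,1]$, and let $X-Y$ be independent of $X$, with density proportional to $u^{5/2}+u^{7/2}$ on $(0,1)$. Then $g(x)=x$, $\alpha=5/2$ and $\gamma=t=1$. Take $h=n^{-3/14}$ and $r\sim n^{2/7}$, the sizes recommended by HNS. All their hypotheses hold, and (2.8) asserts an error of $O_p(n^{-2/7})$. But $nh^{\alpha+2}=n^{1/28}\to\infty$, so the error is at least $\{1+o_p(1)\}n^{-3/14}$. No change of constants can therefore repair (2.8).

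The non-Normal expansion fails for the same reason. Suppose $\alpha<2$, $nh^{\alpha+2}\to\infty$, $g'(0)\ne0$, $b>0$ and $t>0$. Then $sr^{-1/2}=o(h)$, so the right-hand side of (2.8) is bounded above by $o_p(h)$. This contradicts Lemma 4.1.

**Remark 2.3:** *Direction of the bias.* HNS work with $U=g(0)-Y$ and write the denominator of $\xi_i$ as $U_{(i)}-\theta$. The root they expand is thus $g(0)-\hat g(0)$, which accounts for the opposite signs in (2.7) and (2.8).

**Remark 2.4:** *When the maximum may be omitted.* Since $\hat g(0)-g(0)\ge M$, we may replace $\max(M,\Lambda)$ by $\Lambda$ in (2.7) if and only if $(M-\Lambda)_+$ can be absorbed in the remainder.

It suffices that $nh^{\alpha+2}\to0$ and that either $b>0$ or $r^As^\gamma\to0$. Indeed, $\Lambda\ge-o_p(sr^{-A})$ in that case, as $A<\frac12$. The expected number of points of the strip above $g(0)-\epsilon sr^{-A}$ is $O(\epsilon^{\alpha+1}+nh^{\alpha+2})$, and so $P(M<\Lambda)\to1$.

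For $\alpha>2$, HNS recommend $h\asymp n^{-(\gamma+2)/D}$ and $r\asymp n^{4\gamma/D}$, where $D=2\alpha+5\gamma+4$. Then $nh^{\alpha+2}\asymp n^{\gamma(3-\alpha)/D}$ and $s^\gamma\asymp(h/s)^2\asymp r^{-1/2}$. Their rate $n^{-2(\gamma+1)/D}$, claimed for $t\ge\gamma/(\gamma+2)$, is therefore correct when $\alpha>3$. It is incorrect when $2<\alpha<3$ and $g'(0)\ne0$.

**Remark 2.5:** *Condition (2.6).* For $\alpha\le2$, HNS do not impose (2.6). Suppose it fails and $g'(0)\ne0$. Along a subsequence $s=O(h)$, so $nh^{\alpha+2}\to\infty$ and $P(M>0)\to1$. Yet the right-hand side of (2.8) is dominated by its first term, which is negative. Hence (2.8) is false there.

The only case of the original statement about which we prove nothing is that where $\alpha\le2$, $g'(0)=0$ and $h^{1+t}/s\not\to0$. Whenever $s=O(h^{1+t})$ in that case, every explicit term of (2.8) is absorbed by the remainder.

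## 3. LOWER BOUND FOR THE CONVERGENCE RATE

Theorem 3.1 of HNS needs no correction. We prove it by the two-point method of Le Cam (1973), at the scales they used, but with an explicit perturbation in place of their four lemmas.

Fix $\tau>0$, a marginal density for $X$, and Hölder continuous functions $a(x)>0$ and $\beta(x)>\alpha(x)>1$ on $\mathcal I$. Let $\mathcal F(C)$ consist of the densities with that marginal such that

$$f(x,y)=a(x)\{g(x)-y\}_+^{\alpha(x)}+b(x,y)\{g(x)-y\}_+^{\beta(x)},\qquad x\in\mathcal I.$$

Here $|b(x,y)|\le C$, and $g^{(j)}$ is Hölder with exponent $\tau-j$ and constant $C$, where $j$ is the largest integer below $\tau$. Fixing the marginal can only strengthen a lower bound. Put

$$\delta_n=n^{-\tau(\gamma+1)/\{\tau(\alpha+2\gamma+1)+\gamma+1\}}.$$

**Theorem 3.1.** *If $\mathcal F(C')$ is nonempty for some $C'<C$, then for some $\kappa>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{f\in\mathcal F(C)}P\{|\tilde g-g(0)|\ge\tfrac12\kappa\delta_n\}>0,$$

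*where $\tilde g$ ranges over all estimators.*

*Proof.* Take $f_0\in\mathcal F(C')$, with corresponding $g_0$ and $b_0$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. In this proof only, put $h=\delta_n^{1/\tau}$ and $s=\delta_n^{1/(\gamma+1)}$. Write

$$\vartheta=\kappa\delta_n\phi(x/h),\qquad g_1=g_0+\vartheta,\qquad u=g_0(x)-y,\qquad \bar u=u+\vartheta,$$

and define

$$f_1=f_0+\frac{a(x)}{\alpha(x)+1}\,\frac{\partial}{\partial u}\Big[\phi(u/s)\big\{\bar u_+^{\alpha(x)+1}-u_+^{\alpha(x)+1}\big\}\Big].$$

The added term integrates to zero in $u$, so the marginal is unchanged. It vanishes outside $\mathcal D=\{|x|\le h,\ -\vartheta<u<s\}$.

Let $n$ be large, and let $K$ denote constants independent of $n$ and of $\kappa\le1$. We have $\vartheta=o(s)$, and $s^{\alpha(x)}\sim s^\alpha$ and $s^{\gamma(x)}\sim s^\gamma$ uniformly in $|x|\le h$. The difference

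$$f_1-a(x)\bar u_+^{\alpha(x)}-b_0u_+^{\beta(x)}$$

is zero for $u\le s/2$. For $u>s/2$ its modulus is at most $K\vartheta\bar u^{\alpha(x)-1}\le K\kappa\bar u^{\beta(x)}$, because $\vartheta\le\kappa s^{\gamma+1}$. Therefore

$$|f_1-a(x)\bar u_+^{\alpha(x)}|\le(C'+K\kappa)\,\bar u_+^{\beta(x)},$$

and in particular $f_1\ge\frac12a(x)\bar u^{\alpha(x)}>0$ on $\mathcal D$. The Hölder constant of $g_1^{(j)}$ is also at most $C'+K\kappa$. Hence $f_1\in\mathcal F(C)$ for small $\kappa$.

On $\mathcal D$ we have $|f_1-f_0|\le K\delta_n\bar u^{\alpha(x)-1}$. Since $\alpha>1$,

$$\iint_{\mathcal D}(f_1-f_0)^2/f_1\le Kh\,\delta_n^2\,s^{\alpha-1}=K/n.$$

By the Cauchy–Schwarz inequality, the two sample distributions satisfy $P_0(\mathcal E)^2\le(1+K/n)^nP_1(\mathcal E)$ for every event $\mathcal E$. Take $\mathcal E=\{|\tilde g-g_0(0)|<\frac12\kappa\delta_n\}$. Either $P_0(\mathcal E)\le\frac12$ or $P_1(\mathcal E)\ge\frac14\exp(-K)$. As $g_1(0)-g_0(0)=\kappa\delta_n$, the theorem follows. ∎

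## 4. PROOF OF THEOREM 2.1

For the points in the strip put $U_i=g(0)-Y_i$, so that $M=-\min U_i$. The number of $U_i$ in an interval is binomial, and its mean is the integral over that interval of $2nh\,p(u)$, where

$$p(u)=\frac1{2h}\int_{-h}^hf\{x,g(0)-u\}\,dx.$$

By (2.5), $h$ and $s$ lie between two negative powers of $n$. For any $u$ with that property, $u^{\alpha(x)}\sim u^\alpha$ and $u^{\beta(x)}\sim u^\beta$ uniformly in $|x|\le h$. We write $\Delta(x)=g(x)-g(0)$, and $K$ for a generic constant.

**Lemma 4.1.** *Assume (2.1), (2.2), (2.5) and $g'(0)\ne0$. Then $h/|M|=O_p(1)$. If $nh^{\alpha+2}\to\infty$, then $M/h\to|g'(0)|$ in probability.*

*Proof.* For fixed $v_1<v_2$, the expected number of $U_i$ in $[hv_1,hv_2]$ is

$$a\,nh^{\alpha+2}\Big[\int_{v_1}^{v_2}\!\int_{-1}^1\{v+g'(0)x\}_+^\alpha\,dx\,dv+o(1)\Big].$$

If $nh^{\alpha+2}\to\infty$, this diverges for $v_1=-|g'(0)|$ and every $v_2>v_1$. Since $M\le\sup_{|x|\le h}\Delta(x)\sim|g'(0)|h$, the second assertion follows. If $nh^{\alpha+2}$ is bounded, the interval $[-\epsilon h,\epsilon h]$ gives $\limsup P(|M|\le\epsilon h)\le K\epsilon$ for $\epsilon\le1$. Every subsequence has a further subsequence of one of these two kinds, which proves the first assertion. ∎

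Put

$$\rho=w+s^\gamma+r^{-1/2}+h^{1+t}/s,\qquad\lambda=\eta+\rho.$$

Both tend to zero. Also $\lambda^\alpha=o(\rho)$, since $\alpha>1$ and $\eta^\alpha=o(1)\,w$. We may therefore choose a truncation level $\ell\to0$ such that

$$\ell/\lambda\to\infty,\qquad\ell^{\alpha+1}=o(\lambda\rho),\qquad\text{and hence}\quad\ell^\alpha=o(\rho).\tag{4.1}$$

*Step 1: Reduction to independent variables.* For $|x|\le h$ we have $\Delta(x)=g'(0)x+O(h^{1+t})=o(s\ell)$. Let $u=sv$ with $\ell/2\le v\le2$, and put $\omega=g'(0)x/u$ and $B=a'(0)/a+\alpha'(0)\log u$. Then $\omega\to0$, $B=O(\log n)$ and $u\log^2n\to0$. Taylor's formula gives, uniformly in $x$ and $v$,

$$a(x)u^{\alpha(x)}=au^\alpha\{1+Bx+O(h^{1+t}/u)\},$$

$$\{1+\Delta(x)/u\}^{\alpha(x)}=1+\alpha\omega+\{\tfrac12\alpha(\alpha-1)+o(1)\}\omega^2+O(h^{1+t}/u).$$

Multiply these and average over $x$. The linear terms vanish, $\omega^2$ averages to $\eta^2/(3v^2)$, and $Bx\omega=o(1)\,\omega^2$ because $Bu\to0$. The second term of (2.1) contributes $\{b+o(1)\}u^\beta$. Thus $p(sv)=a(sv)^\alpha\{1+R(v)\}$, where

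$$R(v)=\{\tfrac16\alpha(\alpha-1)+o(1)\}\eta^2v^{-2}+\{b/a+o(1)\}s^\gamma v^\gamma+O(h^{1+t}/s)\,v^{-1}.\tag{4.2}$$

In particular $R\to0$ uniformly. For $v\le2\ell$ we need only the bound $p(sv)=O\{(s\ell)^\alpha\}$, and the fact that $p(sv)=0$ for $v<-\ell/2$ and large $n$.

Let $S$ be the $r$th smallest $U_i$. For fixed $v\in(0,2)$, the expected number of $U_i$ below $sv$ is asymptotic to $rv^{\alpha+1}$. Chebyshev's inequality gives $P(N\ge r)\to1$ and $S/s\to1$ in probability.

Given $S$, the $r-1$ smaller values of $U_i/S$, taken in random order, are independent variables $V_1,\dots,V_{r-1}$ with density proportional to $p(Sv)$ on $v<1$. Put $V_r=1$. We calculate conditionally on $S$, along an arbitrary sequence of values $S\sim s$. Limits in probability or distribution obtained in this way also hold unconditionally. We have shown that

$$V_1\ge-\ell,\qquad P(V_1\le\ell)=O(\ell^{\alpha+1}),\qquad V_1\text{ has density }C_nv^\alpha\{1+R(v)\}\text{ on }[\ell,1],\tag{4.3}$$

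where $C_n\to\alpha+1$ and $R$ again has the form (4.2). Write $E_0$ for expectation when $V$ has the limiting density $(\alpha+1)v^\alpha$ on $(0,1)$. Write $\langle\cdot\rangle$ for the average over $V=V_1,\dots,V_r$.

Now change variable by

$$\theta-g(0)=Sz/(1-z),\qquad W=z+(1-z)V.$$

The range $\theta>Y'_{(N)}$ becomes $\mu<z<1$, where $\mu=M/(S+M)$. By (4.3), $M/S=-\min V_i\to0$ in probability, so $\mu=\{1+o_p(1)\}M/s\to0$. The numbers $1/(1+\xi_i)$ are the values taken by $W$, and they lie between $(z-\mu)/(1-\mu)$ and 1.

Put $L=-\langle\log W\rangle$ and $H=\langle W^{-1}\rangle-1$, both of which are positive. Equation (2.4) reads $L^{-1}-H^{-1}=1$, or equivalently

$$\Psi(z)\equiv\frac{H-L-HL}{1+H}=1-L-\frac1{1+H}=0.$$

The estimator corresponds to the largest root $\hat z$, with $\hat z=\mu$ if there is none.

*Step 2: There are no distant roots.* For $0<z<1$, let $L_0$ and $H_0$ be the versions of $L$ and $H$ with $E_0$ in place of the average. Integration by parts gives $E_0\varphi(V)=\varphi(1)-AE_0\{V\varphi'(V)\}$ for smooth $\varphi$. Since $(1-z)V=W-z$,

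$$L_0=A\,E_0(1-zW^{-1}),\qquad H_0=A\,E_0(W^{-1}-zW^{-2}).$$

Using $1+H_0=E_0W^{-1}$, we obtain the identity

$$H_0-L_0(1+H_0)=-Az\operatorname{var}_0(W^{-1})=-Az(1-z)^2\operatorname{var}_0\{(1-V)/W\}.\tag{4.4}$$

Fix $\delta\in(0,1)$, and note that $1-W=(1-z)(1-V)$. Each of $L/(1-z)$, $H/(1-z)$ and $(H-L)/(1-z)^2$ is therefore the average of a function of $(z,V)$ that extends continuously to $[\delta,1]\times[-\delta/2,1]$. By (4.3), the law of large numbers and uniform continuity, these averages converge in probability, uniformly in $z$.

By (4.4), the limit of $(H-L-HL)/(1-z)^2$ is continuous and strictly negative on $[\delta,1]$. Since $\delta$ is arbitrary, there is a sequence $z_n\to0$, which we may take to exceed $\ell$, such that

$$P\{\Psi(z)<0\text{ for all }z_n\le z<1\}\to1.\tag{4.5}$$

*Step 3: The linear term.* Define

$$\psi_1(v)=\log v+(1-A)^2v^{-1}+2A-1,\qquad\psi_2(v)=(1-A)v^{-1}-1.$$

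Expanding the square verifies that

$$\Psi(z)=\langle\psi_1(W)\rangle-\langle\psi_2(W)\rangle^2/(1+H).\tag{4.6}$$

Both functions satisfy $E_0\psi_j(V)=0$, and $|\psi_j(v)|\le K/v$ and $|\psi_j'(v)|\le K/v^2$ on $(0,1]$. Put $d=1/\{\alpha(\alpha^2-1)\}$. Direct integration gives $E_0\{(1-V)\psi_1'(V)\}=-d$ and

$$J(q)\equiv E_0\{\psi_1(V)V^q\}=\frac{Aq^2}{(\alpha+q)(\alpha+q+1)^2},\qquad q>-\alpha.$$

In particular, $E_0\psi_1(V)^2=J'(0)+(1-A)^2J(-1)=d^2\sigma^2$.

Let $Z_j=\langle\psi_j(V)I(V>\ell)\rangle$. The squares of the summands are uniformly integrable, by (4.3) and because $\int_0^1v^{\alpha-2}dv<\infty$. Hence $Z_j-EZ_j=O_p(r^{-1/2})$. By Lindeberg's theorem, $Q=r^{1/2}(Z_1-EZ_1)/(d\sigma)$ is asymptotically Standard Normal. Moreover,

$$EZ_j=\{\alpha+1+o(1)\}\int_\ell^1\psi_j(v)\,v^\alpha\{1+R(v)\}\,dv+O(r^{-1}).$$

Take $j=1$. Since $E_0\psi_1(V)=0$, the term 1 in the integrand contributes $O(\ell^\alpha)=o(\rho)$. The last two terms of (4.2) contribute $(b/a)J(\gamma)s^\gamma+O(h^{1+t}/s)+o(\rho)$, and $(b/a)J(\gamma)=dk_2$. The first term of (4.2) contributes

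$$\begin{cases}\{\frac16\alpha(\alpha-1)J(-2)+o(1)\}\,\eta^2&\text{if }\alpha>2,\\[2pt] \{\frac49+o(1)\}\,\eta^2\log(1/\ell)&\text{if }\alpha=2,\\[2pt] O(\eta^2\ell^{\alpha-2})=O(\ell^\alpha)&\text{if }\alpha<2.\end{cases}$$

By (4.1) this is $dk_1w+o(\rho)$ in each case; for $\alpha=2$, use $0\le w-\eta^2\log(1/\ell)\le\ell^2$. Therefore

$$\zeta\equiv Z_1/d=k_1w+k_2s^\gamma+\sigma r^{-1/2}Q+O_p(h^{1+t}/s)+o_p(\rho).\tag{4.7}$$

In particular $\zeta=O_p(\rho)$, and the same bounds give $Z_2=O_p(\rho)$.

*Step 4: The equation near the origin.* Fix $\epsilon>0$. We claim that

$$\Psi(z)=d\,(\zeta-z)+o_p(\rho+|z|)\quad\text{uniformly in }\ \max(-\ell/2,\ \mu+\epsilon\rho)\le z\le z_n.\tag{4.8}$$

Consider first the observations with $V>\ell$. For these, $W\ge V/2$ throughout $-\ell/2\le z\le z_n$. The derivative of $\psi_j(W)$ in $z$, namely $(1-V)\psi_j'(W)$, is therefore bounded in modulus by $KV^{-2}$. By (4.3) and dominated convergence,

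$$E\Big\{\sup_z|\psi_j'(W)-\psi_j'(V)|\,I(V>\ell)\Big\}\to0.$$

The mean value theorem and the weak law for uniformly integrable variables now give, uniformly in $z$,

$$\langle\psi_j(W)I(V>\ell)\rangle=Z_j+z\,[E_0\{(1-V)\psi_j'(V)\}+o_p(1)].$$

The remaining observations form a proportion $O_p(\ell^{\alpha+1})=o_p(\lambda\rho)$ of the total. Each has $|\psi_j(W)|\le K(1-\mu)/(z-\mu)$. Furthermore $\lambda=O_p(\rho+|\mu|)$, by Lemma 4.1 if $g'(0)\ne0$ and trivially otherwise. Their contribution to $\langle\psi_j(W)\rangle$ is thus $o_p(1)$ times

$$\frac{\rho\,(\rho+|\mu|)}{z-\mu}\le\rho+\frac{\rho\,(\rho+|z|)}{z-\mu}\le\rho+\frac{\rho+|z|}{\epsilon}.$$

It follows that $\langle\psi_1(W)\rangle=d(\zeta-z)+o_p(\rho+|z|)$ and $\langle\psi_2(W)\rangle=O_p(\rho+|z|)$. Since $H>0$ and $\rho+|z|\to0$, substitution in (4.6) proves (4.8).

*Step 5: Location of the largest root.* As $\zeta=O_p(\rho)=o_p(\ell)$, the remainder in (4.8) is $o_p(\rho+|z-\zeta|)$. Together with (4.5), this shows that with probability tending to 1,

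- $\Psi(z)<0$ whenever $\max(\mu,\zeta)+\epsilon\rho\le z<1$;
- $\Psi(\zeta-\epsilon\rho)>0$ if $\zeta\ge\mu+2\epsilon\rho$.

The first property gives $\hat z\le\max(\mu,\zeta)+\epsilon\rho$. If $\zeta\ge\mu+2\epsilon\rho$, the two properties and continuity give a root above $\zeta-\epsilon\rho$. Otherwise $\hat z\ge\mu\ge\max(\mu,\zeta)-2\epsilon\rho$, whether or not a root exists. Since $\epsilon$ is arbitrary,

$$\hat z=\max(\mu,\zeta)+o_p(\rho).$$

Finally, the map $z\mapsto Sz/(1-z)$ is increasing, with derivative $s\{1+o_p(1)\}$ on shrinking neighbourhoods of 0. It sends $\hat z$ to $\hat g(0)-g(0)$, $\mu$ to $M$, and $\zeta$ to $s\zeta+o_p(s\rho)$. Hence

$$\hat g(0)-g(0)=\max(M,s\zeta)+o_p(s\rho),$$

and (2.7) follows from (4.7). ∎
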